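# A SHORT FINITE-LENGTH PROOF FOR STNADAM VIA A TWO-VARIABLE POTENTIAL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The main theorem on the stochastic two-track method STNAdam asserts that, for a semialgebraic objective and any variance-reduced estimator, the iterates have finite expected length and converge to a stationary point. We give a short proof of a corrected form of this theorem. The proof applies the potential $(t+y)/(|t|+y)^{\vartheta}$ to the objective gap $t$ and the error memory $y$. It needs no Kurdyka-Łojasiewicz (KŁ) inequality in expectation and no study of the limit set, and it allows the limiting objective value to be random. Counterexamples show that two corrections are necessary: one term must be removed from the original length estimate, and the stepsize bound must depend on the objective, here through its KŁ exponent. Almost-sure convergence holds for every coercive objective in the class. The conclusions in expectation hold if the iterates lie in a fixed ball, as the original proof takes for granted, or if the objective grows at least linearly.

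## 1 INTRODUCTION

Many training methods in machine learning combine the adaptive stepsizes of Adam (Kingma & Ba, 2015) with Nesterov momentum and variance reduction. One of them is STNAdam, introduced in the paper that we cite as [STN]. It is designed for the composite problem

$$\min_{x\in\mathbb R^d}\ \Phi(x):=f(x)+g(x),\qquad f=\frac1N\sum_{i=1}^N f_i. \tag{1}$$

Here $\nabla f$ is $L$-Lipschitz with $L>0$, the function $g$ is proper and lower semicontinuous, and $g+\frac\tau2\|\cdot\|^2$ is convex. Theorem 1 of [STN] claims that, for coercive semialgebraic $\Phi$, the output sequence has finite length in expectation and converges in expectation to a stationary point.

The difficulty is that $\Phi$ decreases only on average. Different runs may approach different critical values, and one run may cross a critical value $v$ many times. The classical KŁ potential $(\Phi-v)^{1-\vartheta}$ is undefined below $v$. Its odd extension is convex there, so Jensen's inequality points the wrong way. We instead use a potential of two variables, and need concavity only in the variable that records the errors.

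### 1.1 RELATED WORK

**Deterministic arguments**: Bounding a step by the decrease of a power of the objective gap is Łojasiewicz's idea. It was developed for algorithms by Absil et al. (2005), Attouch et al. (2013) and Bolte et al. (2014). Length bounds that account for several critical values appear in Josz (2023).

**KŁ inequalities in expectation**: Driggs et al. (2021) introduced the type of estimator condition used below and added the estimator's memory to the objective. Our Lemma 2 is a version of their descent calculation. They also proposed a KŁ inequality for expected values. The proof in [STN] follows them: it combines that inequality with an eight-term descent estimate and a seven-part description of the limit set. Zhang (2026) showed that the inequality for expected values can fail.

**Pointwise stochastic arguments**: Fest et al. (2023) make the KŁ inequality uniform over finitely many critical values and use conditional Jensen inequalities. They treat differentiable problems and assume that the Lyapunov values eventually stay above their limit. Qiu et al. (2024) use a two-sided KŁ inequality along each path, under summability conditions on the tails of the errors.

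The closest work is Zhang (2026), who applies the ordinary KŁ inequality at the random iterate and then uses an augmented supermartingale. We share this strategy. That result gives almost-sure finite length provided that the objective values tend to a deterministic constant, a hypothesis absent from [STN]. Our new ingredient is the potential in Lemma 3, of which we know no earlier use.

### 1.2 OUR CONTRIBUTIONS

(i) **A short proof**: One descent estimate and one tangent-line inequality bound each step of the first track by the conditional decrease of an explicit energy. The length then telescopes. The second track follows the first by a contraction.

(ii) **Scope**: Theorem 1 covers every estimator admitted by [STN] and every KŁ exponent, with no lower bound assumed on the adaptive stepsize. It falls short in one case. If $\Phi$ grows more slowly than linearly and the iterates lie in no fixed ball, we guarantee only the almost-sure conclusions.

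(iii) **Necessary corrections**: The statement in [STN] cannot be kept verbatim. Its parameter requirements are inconsistent, and its length estimate contains a non-summable term. Moreover, no stepsize threshold built only from the smoothness and estimator constants makes it true. Our threshold is $(1-\vartheta)/20$ times a bound implicit in [STN]. We also show that the rates in Theorem 2 of [STN] fail.

Section 2 recalls the method, Section 3 states the lemmas and the theorem, and Section 4 presents the counterexamples. Section 5 concludes. The proofs are in the appendix.

## 2 THE METHOD

Fix $\mu\in(0,1/\sqrt2)$, $\nu\in[0,1)$ and $\alpha,\varepsilon>0$. Let $\widetilde\nabla f(x^k)$ be the gradient estimate at step $k$. Table 1 defines the momenta, starting from $m^0=\varpi^0=0$. Its left column is used only in the analysis.

Table 1: Exact and estimated momenta.

| Exact | Estimated |
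|---|---|
| $m^{k+1}=\mu m^k+(1-\mu)\nabla f(x^k)$ | $\varpi^{k+1}=\mu\varpi^k+(1-\mu)\widetilde\nabla f(x^k)$ |
| $\widehat m^{k+1}=m^{k+1}/(1-\mu^{k+1})$ | $\widehat\varpi^{k+1}=\varpi^{k+1}/(1-\mu^{k+1})$ |
| $\widetilde m^{k+1}=\gamma_{k+1}\widehat m^{k+1}+(1-\gamma_{k+1})\nabla f(x^k)$ | $\widetilde\varpi^{k+1}=\gamma_{k+1}\widehat\varpi^{k+1}+(1-\gamma_{k+1})\widetilde\nabla f(x^k)$ |

Write $\mathcal P_g(x,y,t)=\arg\min_u\{g(u)+\langle y,u\rangle+\frac1{2t}\|u-x\|^2\}$.

**Algorithm 1** (STNAdam). Set $\widetilde x^0=x^{-1}=x^0$ and $\pi_0=0$. For $k=0,1,\dots$:

1. Draw $\widetilde\nabla f(x^k)$ and the parameters $\gamma_{k+1},\lambda_{k+1},\alpha_{k+1}$.
2. Put $\pi_{k+1}=\nu\pi_k+(1-\nu)\|\widetilde\nabla f(x^k)\|^2$, $\widehat\pi_{k+1}=\pi_{k+1}/(1-\nu^{k+1})$ and
$$\eta_k=\frac{\alpha}{\sqrt{\widehat\pi_{k+1}}+\varepsilon},\qquad \widetilde\eta_k=\frac{\alpha_{k+1}}{\sqrt{\widehat\pi_{k+1}}+\varepsilon}.$$
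3. Update the two tracks:
$$x^{k+1}=\mathcal P_g(x^k,\widehat\varpi^{k+1},\eta_k),\qquad \widetilde x^{k+1}=\mathcal P_g\big(\lambda_{k+1}x^k+(1-\lambda_{k+1})\widetilde x^k,\ \widetilde\varpi^{k+1},\ \widetilde\eta_k\big).$$

Let $\mathbb E_k$ denote expectation given the history up to $x^k$ and $\widetilde x^k$. We follow four nonnegative quantities, with $e_0=0$:

$$d_k=\|x^k-x^{k-1}\|,\qquad z_k=\|\widetilde x^k-x^k\|,$$
$$r_k=\max\{\|\nabla f(x^k)-m^k\|,\ \|\nabla f(x^k)-\widehat m^{k+1}\|\},$$
$$e_{k+1}^2=\|\widehat\varpi^{k+1}-\nabla f(x^k)\|^2+\|\widetilde\varpi^{k+1}-\nabla f(x^k)\|^2.$$

**The estimator**: We need only the following consequence of conditions (3) and (5) of [STN].

**Assumption 1.** *There are adapted random variables $\Upsilon_k\ge0$ and constants $V_1,V_\Upsilon\ge0$, $\rho\in(0,1]$ such that, for $k\ge0$,*

$$\mathbb E_k\big[\|\widehat m^{k+1}-\widehat\varpi^{k+1}\|^2+\|\widetilde m^{k+1}-\widetilde\varpi^{k+1}\|^2\big]\le\Upsilon_k+V_1(r_k^2+d_k^2), \tag{2}$$
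$$\mathbb E_k\Upsilon_{k+1}\le(1-\rho)\Upsilon_k+V_\Upsilon(r_k^2+d_k^2). \tag{3}$$

We abbreviate $V=V_1+V_\Upsilon/\rho$ and $W=L^2+(1+L^2)V$.

**The parameters**: They may be drawn by any rule that respects the following ranges.

**Assumption 2.** *For all $k$, we have $\gamma_{k+1}\in[0,1]$, $\lambda_{k+1}\in[\frac12,1]$, $\alpha_{k+1}\in(0,1]$ and $\tau\max\{\eta_k,\widetilde\eta_k\}\le\frac14$.*

**Remark 1.** Lemma A.1 of [STN] requires eight coefficients $A_1,\dots,A_8$ to be positive. Substituting the endpoint $\underline\alpha$ prescribed in [STN, (8)] gives $A_4=-(\tau+L)$, so these requirements cannot all be met.

They still indicate the intended regime, if the endpoints $\underline\alpha,\overline\alpha$ for $\alpha_{k+1}$ are left free. In the notation of [STN], $A_6,A_7>0$ give $M>8s+4sV$ and $H>4sV$. Then $A_2>0$ gives

$$1/\eta_k>1/s+4sW\ge4\sqrt W. \tag{4}$$

Also, $A_2,A_3,A_5>0$ give, respectively, $\underline\alpha>\frac34\alpha$, $\overline\alpha<\frac54\alpha$ and $\tau\underline\alpha<\frac3{80}(\sqrt{\widehat\pi_{k+1}}+\varepsilon)$. Hence $\tau\max\{\eta_k,\widetilde\eta_k\}<\frac1{16}$. The other ranges in Assumption 2 contain the intervals [STN, (6)–(8)].

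## 3 CONVERGENCE ANALYSIS

**Assumption 3.** *$\Phi$ is coercive and semialgebraic, and $\mathbb E[\Phi(x^0)+\|\nabla f(x^0)\|^2+\Upsilon_0]<\infty$.*

A point $\bar x$ is stationary if $0\in\partial\Phi(\bar x)$. We use two standard facts about lower semicontinuous semialgebraic functions (Bolte et al., 2007).

- The set $\mathcal V$ of values of $\Phi$ at stationary points is finite.
- For each $v\in\mathbb R$ and each bounded set $B$, there are $\theta\in(0,1)$ and $c,\delta>0$ such that $|\Phi(x)-v|^\theta\le c\|\xi\|$ whenever $x\in B$, $|\Phi(x)-v|<\delta$ and $\xi\in\partial\Phi(x)$.

By coercivity, $\Phi$ therefore has a *KŁ exponent* $\vartheta<1$ in the following sense. Each stationary point $\bar x$ admits $c,\delta>0$ with

$$|\Phi(x)-\Phi(\bar x)|^\vartheta\le c\|\xi\|\quad\text{if }\ \xi\in\partial\Phi(x),\ \ \|x-\bar x\|<\delta,\ \ |\Phi(x)-\Phi(\bar x)|<\delta. \tag{5}$$

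This is the two-sided form of the inequality, whose exponent may exceed the one-sided exponent. Exponents can always be increased, so we fix $\vartheta\in[\frac12,1)$. Our stepsize condition is

$$\eta_k\le\eta:=\frac{1-\vartheta}{80\sqrt W}\quad\text{for all }k. \tag{6}$$

It holds, for instance, when $\alpha/\varepsilon\le\eta$. It differs from (4) by the factor $(1-\vartheta)/20$.

Put $F_k=\Phi(x^k)$, $\kappa=2/(1-\vartheta)$ and $\omega=\kappa\eta=1/(40\sqrt W)$. We collect past steps and errors in one variable $Y_k$:

$$D_0=\frac{r_0^2}{L^2},\qquad D_{k+1}=\frac34D_k+\frac{4\eta}{\eta_k}d_{k+1}^2,\qquad Y_k=\frac{D_k}{16\omega}+\omega\Big(e_k^2+\frac{12}{\rho}\Upsilon_k\Big). \tag{7}$$

For $t\in\mathbb R$ and $y\ge0$, with the convention $0/0=0$, define the potential and the energy by

$$\Psi_\theta(t,y)=\frac{t+y}{(|t|+y)^\theta},\qquad \mathcal H_k=F_k+Y_k+\sum_{v\in\mathcal V}\Psi_\vartheta(F_k-v,Y_k).$$

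In particular, $\Psi_0(t,y)=t+y$. The letter $C$ denotes deterministic constants that do not depend on iteration indices.

> **Step 1.** The momentum, the errors and the second track are driven by the steps of the first track.

**Lemma 1.** *Under Assumptions 1 and 2,*

$$r_{k+1}\le\tfrac34r_k+Ld_{k+1}, \tag{8}$$
$$\mathbb E_ke_{k+1}^2\le2\Upsilon_k+2V_1(r_k^2+d_k^2)+4r_k^2, \tag{9}$$
$$z_{k+1}\le\tfrac23z_k+C(d_{k+1}+e_{k+1}). \tag{10}$$

For the rest of this section, Assumptions 1–3 and (6) are in force.

> **Step 2.** A descent estimate with slack $\kappa$ makes the potential a supermartingale, on both sides of any level $v$.

**Lemma 2.** [Descent] *Fix $k\ge0$, and let $a=d_{k+1}^2/(4\kappa\eta_k)$ and $b=2\eta e_{k+1}^2$. Then $a\le Y_{k+1}$ and*

$$F_{k+1}\le F_k+b-\kappa a,\qquad \mathbb E_k[Y_{k+1}-a+\kappa b]\le(1-\rho/8)Y_k.$$

**Lemma 3.** [Potential] *For all $v\in\mathbb R$ and $\theta\in[0,\vartheta]$, the variables $\Psi_\theta(F_k-v,Y_k)$ are integrable and uniformly bounded below, and*

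$$\mathbb E_k\Psi_\theta(F_{k+1}-v,Y_{k+1})\le\Psi_\theta(F_k-v,Y_k)-\frac{\rho(1-\theta)}8\cdot\frac{Y_k}{(|F_k-v|+Y_k)^\theta}. \tag{11}$$

*In particular, $F_k+Y_k$ and $\mathcal H_k$ are supermartingales that are bounded below.*

> **Step 3.** The pointwise KŁ inequality converts this decrease into length.

Call a Borel set $X\subseteq\mathbb R^d$ *admissible* if $\operatorname{dist}(0,\partial\Phi)$ is bounded away from zero on the part of $X$ outside some ball. Every ball is admissible.

**Lemma 4.** [Length of one step] *For each admissible $X$ there is a constant $C$ such that, for $k\ge1$,*

$$d_k\,\mathbf 1_{\{x^k\in X\}}\le C\,(\mathcal H_k-\mathbb E_k\mathcal H_{k+1}).$$

> **Step 4.** Summation gives the theorem.

The quantity to be summed is

$$\begin{aligned}\ell_k={}&\|\widetilde x^{k+1}-\widetilde x^k\|+\|x^{k+1}-x^k\|+\|\widetilde x^{k+1}-x^k\|+\|x^{k+1}-\widetilde x^k\|\\&+\|\widetilde x^k-x^k\|+\|\nabla f(x^k)-m^k\|+\|x^k-x^{k-1}\|.\end{aligned}$$

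Write $T_k=d_k+r_k+\sqrt{\Upsilon_k}+e_k+z_k$.

**Theorem 1.** *Let Assumptions 1–3 and (6) hold.*

(i) *Almost surely, $\sum_k\ell_k<\infty$, and $x^k$ and $\widetilde x^k$ converge to a common random stationary point $x^*$.*

(ii) *Suppose also that, almost surely, all $x^k$ lie in a fixed admissible set. Then, for $1\le l<i$,*

$$\sum_{k=l}^{i-1}\mathbb E\ell_k\le C\big(\mathbb ET_l+\mathbb E\mathcal H_l-\mathbb E\mathcal H_{i+1}\big). \tag{12}$$

*Consequently, $\sum_{k\ge0}\mathbb E\|\widetilde x^{k+1}-\widetilde x^k\|<\infty$ and $\mathbb E\|\widetilde x^k-x^*\|\to0$.*

Estimate (12) replaces the estimate with the same number in [STN]. It keeps seven of the eight summands on the left; the eighth is treated in Example 1. The right side is again a starting term plus an energy difference, now with our energy and constant.

**Remark 2.** Part (ii) applies if the iterates lie in a fixed ball, for example if $\operatorname{dom}g$ is bounded. The proof of Lemma A.2 in [STN] uses such a bound to obtain its deterministic constant $\varrho$, although the coercivity argument yields only a random radius. Part (ii) also applies, with no bound on the iterates, if $\liminf_{\|x\|\to\infty}\Phi(x)/\|x\|>0$. In that case $\mathbb R^d$ itself is admissible (Section A.2).

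## 4 COUNTEREXAMPLES

**Example 1.** The sum in [STN, (12)] also contains $\|m^{k+1}\|$. Take $f(x)=x$ and $g(x)=x^2/2$ on $\mathbb R$, with exact gradients and $x^0=0$. Both tracks stay in $(-1,0]$, so neither reaches the stationary point $-1$. Since $m^{k+1}=1-\mu^{k+1}$, the left side of [STN, (12)] tends to infinity with the number of terms. Its right side stays bounded. The term $\|m^{k+1}\|$ must therefore be removed.

The next result holds however small the stepsize is.

**Proposition 1.** *Fix $\mu,\nu,\alpha,\varepsilon$ with $\alpha/\varepsilon\le\frac18$, and fix $V_1,V_\Upsilon>0$ and $\rho\in(0,1]$. Let $f=0$ and $\tau=2$, and let the parameters obey Assumption 2. For each statement below, there are a semialgebraic $\tau$-weakly convex $g$ with compact domain, a starting point, and an estimator that is variance-reduced in the sense of [STN] with these constants, for which the statement holds.*

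(i) *With probability at least $\frac12$, both tracks have infinite length.*

(ii) *$\Phi$ has KŁ exponent $\frac12$ and $\widetilde x^k\to x^*$ almost surely, but $\mathbb E\|\widetilde x^k-x^*\|\ge c/\log k$ for some $c>0$ and all large $k$.*

By (i), the factor $1-\vartheta$ in (6) cannot be replaced by a constant. By (ii), the linear and polynomial rates in Theorem 2 of [STN] fail. The estimators here are adversarial, so the proposition concerns the general class and does not settle these questions for SAGA or SARAH.

## 5 CONCLUDING REMARKS

The finite length of STNAdam follows from two properties of $\Psi_\vartheta$: its partial derivatives are positive and comparable, and it is concave in its second argument. Lemma 3 uses the algorithm only through Lemma 2, so it applies to any method with such a descent estimate. We do not know the best dependence of the stepsize on $\vartheta$, or whether Theorem 1(ii) holds under coercivity alone.

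## REFERENCES

[STN] *STNAdam: Stochastic two-track Nesterov-accelerated adaptive momentum estimation.* Manuscript.

P.-A. Absil, R. Mahony and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.*, 16, 2005.

H. Attouch, J. Bolte and B. F. Svaiter. Convergence of descent methods for semi-algebraic and tame problems. *Math. Program.*, 137, 2013.

J. Bolte, A. Daniilidis, A. Lewis and M. Shiota. Clarke subgradients of stratifiable functions. *SIAM J. Optim.*, 18, 2007.

J. Bolte, S. Sabach and M. Teboulle. Proximal alternating linearized minimization for nonconvex and nonsmooth problems. *Math. Program.*, 146, 2014.

D. Driggs, J. Tang, J. Liang, M. Davies and C.-B. Schönlieb. A stochastic proximal alternating minimization for nonsmooth and nonconvex optimization. *SIAM J. Imaging Sci.*, 14, 2021. arXiv:2002.12266.

J.-B. Fest, A. Repetti and E. Chouzenoux. A stochastic use of the Kurdyka-Łojasiewicz property: Investigation of optimization algorithms behaviours in a non-convex differentiable framework. arXiv:2302.06447, 2023.

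C. Josz. Global convergence of the gradient method for functions definable in o-minimal structures. *Math. Program.*, 202, 2023.

D. P. Kingma and J. Ba. Adam: A method for stochastic optimization. *ICLR*, 2015.

J. Qiu, B. Ma, X. Li and A. Milzarek. A KL-based analysis framework with applications to non-descent optimization methods. arXiv:2406.02273, 2024.

N. Zhang. An inexact Riemannian proximal momentum variance-reduced method: Complexity bounds and KL sequential convergence. arXiv:2608.16355, 2026.

## A APPENDIX

Sections A.1 and A.2 contain the whole proof of Theorem 1. Section A.3 proves Proposition 1 and is not needed for the theorem.

By weak convexity, $\xi\in\partial\Phi(x)$ if and only if $\Phi(x)$ is finite and

$$\Phi(u)\ge\Phi(x)+\langle\xi,u-x\rangle-\tfrac{L+\tau}2\|u-x\|^2\quad\text{for all }u. \tag{13}$$

Passing to the limit in (13) and using lower semicontinuity gives

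$$x_n\to\bar x,\quad \partial\Phi(x_n)\ni\xi_n\to0\quad\Longrightarrow\quad0\in\partial\Phi(\bar x),\quad\Phi(x_n)\to\Phi(\bar x). \tag{14}$$

### A.1 PROOFS OF THE LEMMAS

*Proof of Lemma 1.* Table 1 gives

$$\nabla f(x^{k+1})-m^{k+1}=\nabla f(x^{k+1})-\nabla f(x^k)+\mu\big(\nabla f(x^k)-m^k\big),$$
$$\nabla f(x^{k+1})-\widehat m^{k+2}=\frac{\mu(1-\mu^{k+1})}{1-\mu^{k+2}}\big(\nabla f(x^{k+1})-\widehat m^{k+1}\big).$$

Both have norm at most $\mu r_k+Ld_{k+1}$, and $\mu<\frac34$. This proves (8). Both $\widehat m^{k+1}$ and $\widetilde m^{k+1}$ lie within $r_k$ of $\nabla f(x^k)$, so (2) gives (9).

The optimality conditions of the two updates provide the subgradients

$$\zeta=-\widehat\varpi^{k+1}-\frac{x^{k+1}-x^k}{\eta_k}\in\partial g(x^{k+1}),$$
$$\widetilde\zeta=-\widetilde\varpi^{k+1}-\frac{\widetilde x^{k+1}-x^k-(1-\lambda_{k+1})(\widetilde x^k-x^k)}{\widetilde\eta_k}\in\partial g(\widetilde x^{k+1}).$$

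Weak convexity gives $\langle\widetilde\zeta-\zeta,\widetilde x^{k+1}-x^{k+1}\rangle\ge-\tau z_{k+1}^2$. Multiply by $\widetilde\eta_k$ and apply the Cauchy-Schwarz inequality:

$$(1-\tau\widetilde\eta_k)z_{k+1}\le(1-\lambda_{k+1})z_k+\Big|\frac{\alpha_{k+1}}\alpha-1\Big|d_{k+1}+2\widetilde\eta_ke_{k+1}.$$

Assumption 2 and $\widetilde\eta_k\le1/\varepsilon$ now yield (10). ∎

*Proof of Lemma 2.* Compare $x^{k+1}$ with $x^k$ in the proximal problem, and add the descent inequality for $f$:

$$F_{k+1}\le F_k-\Big(\frac1{2\eta_k}-\frac L2\Big)d_{k+1}^2+e_{k+1}d_{k+1}\le F_k-\frac{d_{k+1}^2}{4\eta_k}+2\eta e_{k+1}^2.$$

The second step uses $L\le1/(4\eta_k)$, $\eta_k\le\eta$ and $ed\le2\eta e^2+d^2/(8\eta)$. The right side is $F_k-\kappa a+b$.

By (7), $\frac{D_{k+1}}{16\omega}=\frac34\cdot\frac{D_k}{16\omega}+a$. Hence $a\le Y_{k+1}$, and

$$Y_{k+1}-a+\kappa b=\frac34\cdot\frac{D_k}{16\omega}+\omega\Big(3e_{k+1}^2+\frac{12}\rho\Upsilon_{k+1}\Big).$$

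Squaring (8) gives $r_{k+1}^2\le\frac34r_k^2+4L^2d_{k+1}^2$, so $r_k^2\le L^2D_k$ by induction. Also $d_k^2\le D_k$. Thus (9) and (3) give

$$\mathbb E_k\Big[3e_{k+1}^2+\frac{12}\rho\Upsilon_{k+1}\Big]\le\Big(1-\frac\rho2\Big)\frac{12}\rho\Upsilon_k+12WD_k.$$

Since $12\omega W=\frac{12}{1600\omega}\le\frac18\cdot\frac1{16\omega}$, we obtain

$$\mathbb E_k[Y_{k+1}-a+\kappa b]\le\frac78\cdot\frac{D_k}{16\omega}+\Big(1-\frac\rho2\Big)\frac{12\omega}\rho\Upsilon_k\le\Big(1-\frac\rho8\Big)Y_k.\qquad∎$$

*Proof of Lemma 3.* Write $\Psi=\Psi_\theta$ and $S=|t|+y$. The function $\Psi$ is continuous on $\mathbb R\times[0,\infty)$, and

$$\partial_y\Psi=S^{-\theta}\Big(1-\theta\,\frac{t+y}S\Big)\quad(S>0),\qquad \partial_t\Psi=S^{-\theta}\Big(1-\theta\operatorname{sign}(t)\frac{t+y}S\Big)\quad(t\ne0).$$

As $|t+y|\le S$, both derivatives lie between $(1-\theta)S^{-\theta}$ and $2S^{-\theta}$. Each is thus positive and at most $\kappa$ times the other. So $\Psi$ is nondecreasing in each variable, and also in the directions $(\kappa,-1)$ and $(-1,\kappa)$. Moreover,

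$$\Psi=S^{1-\theta}-(|t|-t)S^{-\theta}$$

is concave in $y$ for every $t$.

Take $t=F_k-v$ and $Z=Y_{k+1}-a+\kappa b$. Lemma 2 and these monotonicity properties give

$$\Psi(F_{k+1}-v,Y_{k+1})\le\Psi(t+b-\kappa a,\,Y_{k+1})\le\Psi(t+b,\,Y_{k+1}-a)\le\Psi(t,Z).$$

The first argument is now known at time $k$. Where $Y_k>0$, concavity gives

$$\Psi(t,Z)\le\Psi(t,Y_k)+\partial_y\Psi(t,Y_k)\,(Z-Y_k).$$

Apply $\mathbb E_k$, and use $\mathbb E_kZ-Y_k\le-\rho Y_k/8$ together with the lower bound on $\partial_y\Psi$. This gives (11). Where $Y_k=0$, we have $Z=0$ almost surely, and (11) holds as well.

Finally, $\Psi(F_k-v,Y_k)\ge\Psi(\min\Phi-v,0)$. The term with $k=0$ is at most $1+|F_0-v|+Y_0$, which is integrable. Integrability for all $k$ then follows from (11). ∎

*Proof of Lemma 4.* We first show that there is a constant $c$ with

$$\min\{1,\operatorname{dist}(\Phi(x),\mathcal V)\}^\vartheta\le c\|\xi\|\quad\text{for all }x\in X,\ \xi\in\partial\Phi(x). \tag{15}$$

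Otherwise there are pairs $(x_n,\xi_n)$ that violate (15) with $c=n$. Then $\xi_n\to0$, so $(x_n)$ is bounded by admissibility. By (14), a subsequence converges to a stationary point $\bar x$, with $\Phi(x_n)\to\Phi(\bar x)\in\mathcal V$. This contradicts (5).

The optimality condition for $x^k$ gives

$$\xi^k:=\nabla f(x^k)-\widehat\varpi^k-\frac{x^k-x^{k-1}}{\eta_{k-1}}\in\partial\Phi(x^k),\qquad\|\xi^k\|\le\Big(L+\frac1{\eta_{k-1}}\Big)d_k+e_k. \tag{16}$$

By (7), each of $d_k^2$, $d_k^2/\eta_{k-1}$ and $e_k^2$ is at most $CY_k$. Therefore

$$d_k\le C\sqrt{Y_k},\qquad d_k\|\xi^k\|\le CY_k.$$

Let $x^k\in X$. If $Y_k\ge1$, the first bound gives $d_k\le CY_k$. If $\operatorname{dist}(F_k,\mathcal V)\ge1$, the second bound and (15) give the same. Otherwise, let $v\in\mathcal V$ be nearest to $F_k$. Since $\vartheta\ge\frac12$ and $Y_k<1$,

$$d_k(|F_k-v|+Y_k)^\vartheta\le c\,d_k\|\xi^k\|+d_k\sqrt{Y_k}\le CY_k.$$

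In every case,

$$d_k\le C\Big(Y_k+\sum_{v\in\mathcal V}\frac{Y_k}{(|F_k-v|+Y_k)^\vartheta}\Big).$$

Now apply (11) once with $\theta=0$, and with $\theta=\vartheta$ for each $v\in\mathcal V$. ∎

### A.2 PROOF OF THEOREM 1

Let $X$ be admissible, and let $I_k$ be the indicator of the event $x^1,\dots,x^k\in X$. Fix $1\le l<i$, and write $[u]=\sum_{k=l}^i\mathbb E(I_ku_k)$ for a random sequence $u$. Each $T_k$ is integrable, by Lemma 3 and (10). Lemma 4 telescopes to

$$[d]\le C(\mathbb E\mathcal H_l-\mathbb E\mathcal H_{i+1}).$$

Jensen's inequality turns (3) and (9) into

$$\mathbb E_k\sqrt{\Upsilon_{k+1}}\le(1-\tfrac\rho2)\sqrt{\Upsilon_k}+C(r_k+d_k),\qquad\mathbb E_ke_{k+1}\le C(\sqrt{\Upsilon_k}+r_k+d_k).$$

The indicator $I_k$ is known at time $k$, and $I_{k+1}\le I_k$. Summing these two inequalities, (8) and (10) over $l\le k<i$ therefore gives

$$\tfrac14[r]\le\mathbb Er_l+L[d],\qquad\tfrac\rho2[\sqrt\Upsilon]\le\mathbb E\sqrt{\Upsilon_l}+C[r+d],$$
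$$[e]\le\mathbb Ee_l+C[\sqrt\Upsilon+r+d],\qquad\tfrac13[z]\le\mathbb Ez_l+C[d+e].$$

Substituting these bounds in order, we obtain

$$\sum_{k=l}^i\mathbb E(I_kT_k)\le C\big(\mathbb ET_l+\mathbb E\mathcal H_l-\mathbb E\mathcal H_{i+1}\big). \tag{17}$$

The right side is bounded in $i$ by Lemma 3. The triangle inequality gives $\ell_k\le4(T_k+T_{k+1})$.

(i) The supermartingale $F_k+Y_k$ is bounded below, so it converges almost surely. By coercivity, almost every path $(x^k)$ is bounded. Applying (17) to the balls of radius $1,2,\dots$ about the origin shows that $\sum_kT_k<\infty$ almost surely. Hence $\sum_k\ell_k<\infty$, and both tracks converge to one point $x^*$.

Fix such a path. Since $e_k\to0$, the sequence $\varpi^k$ is bounded. So is $\widetilde\nabla f(x^k)=(\varpi^{k+1}-\mu\varpi^k)/(1-\mu)$. So is $\widehat\pi_k$, which is a weighted average of the squared norms of these estimates. Thus $\inf_k\eta_k>0$, and (16) gives $\xi^k\to0$. By (14), $x^*$ is stationary.

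(ii) Here $I_k=1$ almost surely, so (17) gives (12) and $\sum_k\mathbb E\ell_k<\infty$. Finally, $\mathbb E\|\widetilde x^k-x^*\|\le\sum_{j\ge k}\mathbb E\ell_j\to0$. ∎

*Proof of the last claim in Remark 2.* Let $\Phi(x)\ge3\delta\|x\|$ for large $\|x\|$, where $\delta>0$. Suppose that the semialgebraic set $\{x:\operatorname{dist}(0,\partial\Phi(x))<\delta\}$ is unbounded. By semialgebraic choice, it contains a semialgebraic curve with $\|x(t)\|=t$ for large $t$.

Semialgebraic functions of one variable are eventually $C^1$ and monotone. Hence $\Phi\circ x$ is eventually differentiable, and $x'(t)$ tends to the unit vector $\lim x(t)/t$. By (13), $(\Phi\circ x)'(t)=\langle\xi,x'(t)\rangle$ for every $\xi\in\partial\Phi(x(t))$. So $(\Phi\circ x)'(t)\le2\delta$ for large $t$, contrary to the growth bound. ∎

### A.3 PROOF OF PROPOSITION 1

Put

$$\bar\eta=\frac\alpha\varepsilon,\qquad\delta^2=\frac{\min\{1,V_1,V_\Upsilon\}}{33},\qquad\beta=\frac{\delta^2\bar\eta^4}{100},\qquad\bar w=\min\Big\{\frac12,\frac\alpha{40}\Big\}.$$

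**Prescribing the estimator.** Since $f=0$, all exact momenta vanish. Any adapted sequence $h^k$ with $h^0=0$ occurs as $\widehat\varpi^k$: set $\varpi^k=(1-\mu^k)h^k$ and $\widetilde\nabla f(x^k)=(\varpi^{k+1}-\mu\varpi^k)/(1-\mu)$. Both $\widetilde\nabla f(x^k)$ and $\widetilde\varpi^{k+1}$ then have norm at most $4(\|h^{k+1}\|+\|h^k\|)$. We will ensure that

$$\|h^{k+1}\|\le\varepsilon/8,\qquad\mathbb E_k\|h^{k+1}\|^2\le\delta^2d_k^2. \tag{18}$$

The first bound gives $\eta_k\in[\bar\eta/2,\bar\eta]$. The second gives (2) and (3) with $\Upsilon_k=32\|h^k\|^2$ and $r_k=0$. The remaining conditions in Lemma 1 of [STN] follow by Jensen's inequality, with $\Gamma_k=\sqrt{\Upsilon_k}$ and $V_2=\sqrt{V_1}$.

**Free steps and trials.** In both examples, the last coordinate $w\in[-1,1]$ enters $g$ through a separate term $-w^2/2$. A *free step* is one with $h^{k+1}=0$. It multiplies a positive $w$ by $1/(1-\eta_k)\in[1+\bar\eta/2,\,8/7]$, until $w$ reaches $1$.

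Suppose that a free step has just led to $x^k$, with $0<w\le\bar w$. Then $d_k\ge\bar\eta w/2$. Let $y$ be a point near which $g$ is smooth, with $\|y-x^k\|\le2w$ and $\|\nabla g(y)\|\le w$. For $t\in[\bar\eta/2,\bar\eta]$, the vector

$$h(t)=-\nabla g(y)-(y-x^k)/t$$

has norm at most $5w/\bar\eta\le\varepsilon/8$. The stepsize produced by $h^{k+1}=h(t)$ depends continuously on $t$ and lies in the same interval, so it equals $t$ for some $t$. For that choice, the optimality condition gives $x^{k+1}=y$.

A *trial* makes this jump with probability $\beta$, and otherwise takes a free step. It satisfies (18), because $25\beta w^2/\bar\eta^2=\delta^2\bar\eta^2w^2/4\le\delta^2d_k^2$.

**Part (i).** Fix an integer $p\ge6/\beta$. Let

$$g(u,v,w)=\max\{u^p-v^2,\,-u^p\}-w^2/2\quad\text{on }[0,\tfrac12]\times[-1,1]^2,$$

and let $g=+\infty$ elsewhere. Both branches are $2$-weakly convex on this box, since $p(p-1)2^{2-p}\le2$. Hence so is $g$. Define

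$$(u_j,v_j)=(1/j,\ 0)\ \text{ for even }j,\qquad(u_j,v_j)=(2/j,\ j^{-p/3})\ \text{ for odd }j.$$

Start at $(2/j_0,0,0)$, where $j_0$ is large and even. The constants below do not depend on $j$ or $j_0$.

Suppose that $u\in[\frac1{2j},\frac3j]$, that $v=v_j$, and that the first two components of $h^{k+1}$ vanish. The first branch of $g$ is active for even $j$. The second is active for large odd $j$, because $v_j^2>2(6/j)^p$. The step therefore leaves $v$ unchanged and moves $u$ to the point $u'\in[u/2,2u]$ that solves

$$u'=u-(-1)^j\eta_k\,p\,(u')^{p-1}.$$

This displacement has exact order $j^{1-p}$. It is downward for even $j$ and upward for odd $j$.

Stage $j\ge j_0$ begins with $v=v_j$ and $w=0$, and has three phases.

1. Take free steps until $u$ passes $u_j$.
2. Take one step with $h^{k+1}=(0,0,-j^{-p})$. This satisfies (18), since $d_k$ has order $j^{1-p}$. It makes $w$ positive, of exact order $j^{-p}$. Then take free steps until $w\ge j^{-p/3}$.
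3. While $w\le\bar w$, make trials with target $(u,v_{j+1},0)$, where $u$ is the current first coordinate. This target is allowed, since $|v_{j+1}-v_j|\le w$ and $pu^{p-1}\le w$. A jump starts stage $j+1$. If $w$ exceeds $\bar w$ first, the stage fails and all later steps are free.

Phases 2 and 3 take $O(\log j)$ steps, so they change $u$ by $o(1/j)$. By induction, $u$ stays in $[\frac1{2j},\frac3j]$ throughout stage $j$, and phase 1 moves it by $(1+o(1))/j$.

A stage can fail only after at least $\log_2(\bar wj^{p/3})-1$ trials. Given that stage $j$ is reached, it therefore fails with probability at most $Cj^{-\beta p/3}\le Cj^{-2}$. For large $j_0$, all stages succeed with probability at least $\frac12$. On this event the first track has infinite length, because $\sum1/j$ diverges.

Phase 1 lasts at least $j$ steps. After its first step, $e_k=0$ and $d_k=O(j^{1-p})$. Since $z_k$ is bounded, (10) gives $z_k=o(1/j)$ at the end of the phase. Between consecutive such times the second track also moves by at least $(1-o(1))/j$, so its length is infinite too.

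**Part (ii).** Let $g(w)=-w^2/2$ on $[-1,1]$ and $g=+\infty$ elsewhere. This function has KŁ exponent $\frac12$. Start at $x^0=\bar w/2$ and take one free step. Then make one trial with target $2^{-J}x^1$, where $J$ is an independent positive integer with $\mathbb P(J\ge k)=1/\log k$ for $k\ge3$. All later steps are free.

Every path of the first track reaches $1$ and stays there, so (10) gives $\widetilde x^k\to1$. Suppose that the jump occurs and that $J\ge k$. Then $0<x^n\le(4/7)^k$ for $2\le n\le k$, and $e_n=0$ for $n\ge4$. By (10), $|\widetilde x^k|\le C(2/3)^k$. Hence $\mathbb E|\widetilde x^k-1|\ge\beta/(2\log k)$ for all large $k$. ∎
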